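# Support Recovery for Manifold Coordinates by Direct Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** ManifoldLasso explains the coordinates of a manifold by a Group Lasso regression on the gradients of a dictionary. Its main guarantee, due to Koelle, Zhang, Meilă and Chen, says that under an incoherence condition no function outside the true support is selected. We give a short proof that compares two values of the objective. It needs no optimality conditions, dual variables, matrix inverses or eigenvalue bounds. The guarantee as printed is false in general, because a factor equal to the support size is missing. We prove a corrected theorem, determine exactly for which support sizes and gradient norms the printed statement is valid, and obtain it throughout that range. For large samples with comparable gradient norms, our incoherence term is smaller than the printed one by a factor of order $\sqrt n$.

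---

An embedding algorithm may reveal that the configurations of a molecule lie near a circle or a torus, without telling the chemist which bond angles move along it. Koelle et al. (2022) turn this question into sparse regression. If an embedding coordinate is a function of a few dictionary elements, then by the chain rule its gradient is a linear combination of their gradients at every data point. Their algorithm, ManifoldLasso, looks for these elements with a Group Lasso.

The main result about the algorithm is the theorem titled *Support recovery* in their Section 6.2. (We refer throughout to the arXiv text.) Its proof solves a restricted problem and extends the solution to a primal-dual pair. We argue directly instead. Given any coefficients, project the part of the fit produced by the wrong functions onto the span of the right ones, and let the right ones produce it. This saves at least as much in penalty as it can cost in squared error.

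The printed theorem cannot be proved without qualification, since three vectors in the plane contradict it. The argument above gives the correct condition, and with it the printed theorem on its whole range of validity.

Section 1 states the problem and Section 2 discusses earlier proofs. Section 3 first treats the same authors' theorem on functional dependency, which also needs a correction, and then proves the main result, Theorem 2. The two proofs are independent. Section 4 gives the counterexamples, and Section 5 concludes.

## 1. Problem formulation and assumptions

For $i=1,\dots,n$ and $j=1,\dots,p$, let $x_{ij}\in\mathbb R^d$ be the manifold gradient of the dictionary function $g_j$ at the $i$-th data point. Let $y_i\in\mathbb R^d$ be the estimated gradient of the coordinate to be explained. For the recovery results these vectors can be arbitrary, subject to the assumptions below.

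Fix a nonempty proper subset $S\subset\{1,\dots,p\}$ of size $s$, the *support*, and assume
$$
y_i=\sum_{k\in S}\beta^*_{ik}x_{ik}+\epsilon_i,\qquad \max_i\|\epsilon_i\|=\sigma\sqrt d .
$$
All norms are Euclidean. Write $\beta_j=(\beta_{ij})_{i=1}^n$ and $\Lambda=\lambda\sqrt n$, with $\lambda>0$. The estimator minimizes
$$
J(\beta)=\frac12\sum_{i=1}^n\Big\|y_i-\sum_{j=1}^p\beta_{ij}x_{ij}\Big\|^2+\Lambda\sum_{j=1}^p\|\beta_j\| .
$$
A minimizer exists because $J$ is continuous and coercive. We say that $\beta$ is *supported in $S$* if $\beta_j=0$ for all $j\notin S$.

**Incoherence and gradient norms.** Let $\mu\ge0$ be the least number such that
$$
|x_{ij}^Tx_{ik}|\le\mu\|x_{ij}\|\|x_{ik}\|\qquad\text{for all } i,\ k\in S,\ j\ne k .
$$
The sizes of the gradients are measured by
$$
a=\max_{i,\,j\notin S}\|x_{ij}\|,\qquad
b=\min_{i,\,k\in S}\|x_{ik}\|,
$$
$$
\gamma_{\max}=\max_{j\notin S}\Big(\sum_i\|x_{ij}\|^2\Big)^{1/2},\qquad
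\kappa_S=\max_i\frac{\max_{k\in S}\|x_{ik}\|}{\min_{k\in S}\|x_{ik}\|}.
$$
Thus $a\le\gamma_{\max}\le a\sqrt n$ and $\kappa_S\ge1$. As in the original theorem, we assume $b>0$ and $\delta:=1-(s-1)\mu>0$. Put
$$
\rho=\frac{\mu}{\delta b}\,sa,\qquad\qquad \eta=\frac{\gamma_{\max}\sigma\sqrt d}{\Lambda}.
$$

**The printed statement.** Koelle et al. assert that the solution is supported in $S$ whenever
$$
\frac{\mu}{\delta b}\,\kappa_S\gamma_{\max}+\eta\le1. \tag{1}
$$
Our condition is $\rho+\eta\le1$, which has $sa$ in place of $\kappa_S\gamma_{\max}$.

**Ties.** When $\rho=1$ and $\eta=0$, the words "the solution" must be read as assuming uniqueness. For instance, let $n=d=s=1$ and $p=2$, with $x_{11}=x_{12}=1$ and no noise. Both conditions hold with equality, yet the objective cannot distinguish the two functions. In all other cases our conclusion will hold for every minimizer.

## 2. Related work

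The proof of Koelle et al. (2022) uses the primal-dual witness method (Wainwright, 2009; Obozinski et al., 2011; Elyaderani et al., 2017). It characterizes minimizers by subgradients, solves the problem restricted to $S$, and inverts a Gram matrix to compute the remaining dual variables. It then bounds those variables with Gershgorin's theorem. Zhang et al. (2023) analyze a related objective with $s=d$; see also Koelle et al. (2024). Their condition already contains the support size and a pointwise bound on the gradients, as ours does.

The shortest arguments we know for the ordinary Lasso also start from optimality conditions. Tropp (2006, Lemma 6, with the 2009 corrigendum) characterizes the restricted minimizer and then perturbs it. In the noiseless case, van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2) eliminate one block of the Karush–Kuhn–Tucker equations at an arbitrary minimizer. Their "anti-projection" is our vector $w$, and our inequality (5) is a primal counterpart of their identity. Both arguments need a further estimate on an inverse Gram matrix to reach a condition in terms of $\mu$.

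Our substitution comes from Tropp (2004), who treats noiseless Basis Pursuit by re-expressing a competing representation in the true atoms and comparing $\ell_1$ norms. The constant $s\mu/(1-(s-1)\mu)$ also appears in that analysis. Bounding coefficients by testing against one atom is standard (Foucart and Rauhut, 2013, Chapter 5). What we add is the observation that the substitution alone handles the penalized, noisy, grouped problem. The optimality conditions, the restricted problem and the matrix estimates can all be dropped.

Section 3.1 uses Sard's theorem in the manner of the classical theory of functional dependence (Newns, 1967). We claim no novelty for that technique.

## 3. Theoretical results

We first consider when one set of dictionary functions can stand in for another, and then turn to finite samples.

### 3.1 Functional dependency

Let $U\subset\mathbb R^d$ be open. Let $f=g_{S'}:U\to\mathbb R^q$, with $1\le q<d$, and $g=g_S$ be two tuples of dictionary functions. The first theorem in Section 6.1 of Koelle et al. (2022) derives a global representation $g=\tau\circ f$ from
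$$
\operatorname{rank}\begin{pmatrix}Dg\\ Df\end{pmatrix}=\operatorname{rank}Df\quad\text{on }U, \tag{2}
$$
assuming enough smoothness and $\operatorname{rank}Df=q$ at some point.

A further hypothesis is needed. On $\mathbb R^2$, the functions $f=\xi_1^2$ and $g=\xi_1^3$ satisfy these assumptions, but $g$ is not a function of $f$. It is enough to add that the level sets of $f$ are connected.

We use Sard's theorem (Sard, 1942): if a map from an $m$-dimensional $C^\ell$ manifold to $\mathbb R^q$ is $C^\ell$, with $\ell\ge\max(1,m-q+1)$, then its critical values form a null set.

**Theorem 1 (Functional dependency).** *Let $f,g$ be $C^\ell$ with $\ell\ge d$. If (2) holds and the level sets of $f$ are connected, then $g=\tau\circ f$, where $\tau$ is $C^\ell$ on an open subset of $\mathbb R^q$ of full measure in $f(U)$. Conversely, if $g=\tau\circ f$ with $\tau$ differentiable at every point of $f(U)$, then (2) holds.*

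**Proof.** Fix a level set $L$ of $f$ and a component $g_j$ of $g$. Let $L_r\subset L$ be the set where $Df$ has rank $r$. Near a point of $L_r$, choose $r$ components of $f$ with independent differentials. Fixing their values defines a $C^\ell$ manifold $N$ of dimension $d-r$ that locally contains $L$. By (2), every point of $L_r\cap N$ is critical for $g_j|_N$. Countably many such $N$ cover $L_r$, so $g_j(L_r)$ is null by Sard's theorem. Hence $g_j(L)$ is a null interval, that is, a point. This defines $\tau$.

If $Df(\xi)$ has rank $q$, then $f$ has a $C^\ell$ right inverse $\psi$ near $f(\xi)$, and there $\tau=g\circ\psi$. All remaining points of $f(U)$ are critical values of $f$, so they form a null set. The converse is the chain rule. $\square$

### 3.2 Recovery from samples

We return to the setting of Section 1 and state the main result.

**Theorem 2 (Support recovery).** *If $\rho+\eta\le1$, then $J$ has a minimizer supported in $S$. If also $\rho<1$, which is automatic when $\eta>0$, then every minimizer is supported in $S$.*

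**Proof.** Fix any $\beta$ and let $T=\sum_{j\notin S}\|\beta_j\|$. By orthogonal projection at each data point, write
$$
\sum_{j\notin S}\beta_{ij}x_{ij}=\sum_{k\in S}\alpha_{ik}x_{ik}+w_i,\qquad w_i\perp x_{ik}\ \text{ for all }k\in S. \tag{3}
$$
Define $\beta'_k=\beta_k+\alpha_k$ for $k\in S$, and $\beta'_j=0$ for $j\notin S$. We compare $J(\beta')$ with $J(\beta)$.

*The penalty.* Let $m_i=\max_{k\in S}|\alpha_{ik}|\|x_{ik}\|$. Taking the inner product of (3) with $x_{ik}/\|x_{ik}\|$, for a maximizing $k$, gives
$$
m_i\le(s-1)\mu\,m_i+\mu a\sum_{j\notin S}|\beta_{ij}| .
$$
Hence $|\alpha_{ik}|\le m_i/b\le(\rho/s)\sum_{j\notin S}|\beta_{ij}|$ for all $i$ and all $k\in S$. The triangle inequality in $\mathbb R^n$ gives $\|\alpha_k\|\le\rho T/s$. So passing from $\beta$ to $\beta'$ lowers the penalty by at least $\Lambda(1-\rho)T$.

*The loss.* If $r_i$ is the residual of $\beta'$ at point $i$, then the residual of $\beta$ is $r_i-w_i$. Since $r_i-\epsilon_i$ is a combination of the $x_{ik}$ with $k\in S$, we have $r_i^Tw_i=\epsilon_i^Tw_i$. So the loss increases by exactly $\sum_i\big(\epsilon_i^Tw_i-\frac12\|w_i\|^2\big)$. The vector $w_i$ is no longer than the left side of (3), so by Cauchy–Schwarz
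$$
\sum_i\epsilon_i^Tw_i\le\sigma\sqrt d\sum_{j\notin S}\sum_i|\beta_{ij}|\|x_{ij}\|\le\sigma\sqrt d\,\gamma_{\max}T=\Lambda\eta T. \tag{4}
$$

Together,
$$
\begin{aligned}
J(\beta)-J(\beta')&\ \ge\ \Lambda(1-\rho)T+\sum_i\Big(\tfrac12\|w_i\|^2-\epsilon_i^Tw_i\Big)\\
&\ \ge\ \Lambda(1-\rho-\eta)T+\tfrac12\sum_i\|w_i\|^2\ \ge\ 0 .
\end{aligned}\tag{5}
$$
If $\beta$ is a minimizer, then so is $\beta'$, and every $w_i$ vanishes. The first line of (5) then reads $0\ge\Lambda(1-\rho)T$, so $T=0$ when $\rho<1$. $\square$

The two terms in the hypothesis have separate roles. The number $\rho$ bounds the price, in penalty, of imitating the wrong functions with the right ones. The number $\eta$ bounds what the wrong functions can gain by fitting noise.

Since (5) holds for all $\beta$, it also covers the output of an inexact solver. When $\rho+\eta<1$,
$$
\sum_{j\notin S}\|\beta_j\|\le\frac{J(\beta)-\min J}{\Lambda(1-\rho-\eta)} .
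$$

We now recover the printed statement.

**Corollary 3.** *The conclusions of Theorem 2 hold under either of the following hypotheses:*

*(i) condition (1) holds as printed, and $sa\le\kappa_S\gamma_{\max}$;*

*(ii) condition (1) holds with $s$ in place of $\kappa_S$.*

**Proof.** In each case the first term of the condition is at least $\rho$. For (ii), use $a\le\gamma_{\max}$. $\square$

Section 4 shows that the inequality in (i) cannot be relaxed. It always holds when $s=1$ or $\kappa_S\ge s$.

It also holds for large samples with comparable gradient norms. Suppose that, for each $j\notin S$, the largest gradient norm of $g_j$ is at most $C$ times its root mean square. Then $a\le C\gamma_{\max}/\sqrt n$, so the inequality holds once $n\ge C^2s^2$. In that case the first term of (1) is at least $\kappa_S\sqrt n/(Cs)$ times $\rho$, and Theorem 2 is stronger than the printed claim.

Finally, the functions in $S$ are retained when their coefficients are large enough.

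**Corollary 4 (Exact recovery).** *If $\rho+\eta\le1$ and $\rho<1$, then the minimizer $\hat\beta$ is unique, and*
$$
\|\hat\beta-\beta^*\|\le E:=\sqrt n\Big(\frac{\sigma\sqrt d}{b\sqrt\delta}+\frac{\lambda\sqrt s}{b^2\delta}\Big),
$$
*where $\beta^*_j=0$ for $j\notin S$. If $\|\beta_k^*\|>E$ for all $k\in S$, then the support of $\hat\beta$ is exactly $S$.*

**Proof.** For $h$ supported in $S$, write $Xh=(\sum_k h_{ik}x_{ik})_{i=1}^n$. Expanding the square and applying $2uv\le u^2+v^2$ to the cross terms gives
$$
\|Xh\|^2\ge\delta\sum_{i,k}h_{ik}^2\|x_{ik}\|^2\ge\delta b^2\|h\|^2 . \tag{6}
$$
So $J$ is strictly convex on the vectors supported in $S$, and Theorem 2 gives uniqueness.

Let $h=\hat\beta-\beta^*$. In $J(\hat\beta)\le J(\hat\beta-th)$, the penalties differ by at most $t\Lambda\sqrt s\|h\|$. Dividing by $t$ and letting $t\downarrow0$ gives
$$
\|Xh\|^2\le\epsilon^TXh+\Lambda\sqrt s\,\|h\|\le\Big(\sigma\sqrt{nd}+\frac{\Lambda\sqrt s}{b\sqrt\delta}\Big)\|Xh\| .
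$$
One more use of (6) gives $\|h\|\le E$. $\square$

The error bound in the corresponding corollary of Koelle et al. has different constants, which we do not claim. Dependence on $b$ is unavoidable. For $n=s=1$, a large true coefficient, and noise orthogonal to the true gradient, the error equals $\lambda/b^2$.

## 4. Examples

**A counterexample to the printed statement.** Take $n=1$, $d=2$, $S=\{1,2\}$ and no noise. Dropping the index $i$, let
$$
x_1=\Big(\tfrac12,\tfrac{\sqrt3}2\Big),\qquad x_2=\Big(\tfrac12,-\tfrac{\sqrt3}2\Big),\qquad x_3=\Big(\tfrac34,0\Big),\qquad y=x_1+x_2=(1,0).
$$
These data respect the normalization of ManifoldLasso. Indeed $\|y\|=1$, and the $x_j$ are the gradients, along a plane in $\mathbb R^3$, of linear functions with unit ambient gradient. Here $\mu=\delta=\frac12$, $b=\kappa_S=1$ and $\gamma_{\max}=\frac34$. The left side of (1) is therefore $\frac34$.

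Replace any $\beta$ by $\big(0,0,\beta_3+\frac23(\beta_1+\beta_2)\big)$. This keeps the first coordinate of the fit and makes the second zero, so the loss does not increase. The penalty strictly decreases unless $\beta_1=\beta_2=0$. Minimizing over $\beta_3$ shows that, for $0<\lambda<\frac34$, the unique minimizer is
$$
\Big(0,\ 0,\ \tfrac43\big(1-\tfrac43\lambda\big)\Big).
$$
It selects only the function outside $S$.

The original proof loses a factor $\sqrt s$ twice. It bounds the dual block $\|\hat z_{iS}\|$ by $1$, although that norm can be $\sqrt s$. It also bounds a sum of $s$ squares by its largest term. Restoring both factors puts $s\kappa_S$ in place of $\kappa_S$ in (1), and Corollary 3(ii) contains that repaired statement.

**Sharpness.** The same equiangular configuration shows that, without noise, the threshold $\rho=1$ is exact.

**Proposition 5.** *Let $n,s\ge2$, $0<\mu\le1/s$, $a,b>0$, $\kappa_S\ge1$ and $a\le\gamma_{\max}\le a\sqrt n$ be given, with $\rho>1$. There is a noiseless instance with these parameters in which, for all $0<\Lambda<b^2\delta$, no minimizer is supported in $S$. One can take $d=s+1$, or $d=s$ if $\mu=1/s$.*

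**Proof.** Let $p=s+1$ and $S=\{1,\dots,s\}$. The $p\times p$ matrix $(1+\mu)I-\mu\mathbf 1\mathbf 1^T$ has eigenvalues $1+\mu$ and $1-s\mu\ge0$. It is therefore the Gram matrix of unit vectors $u_1,\dots,u_p\in\mathbb R^d$ with pairwise inner products $-\mu$.

For $k\in S$ set $x_{ik}=bu_k$, except that $x_{21}=\kappa_Sbu_1$. Set $x_{1p}=-au_p$. For $i\ge2$ set $x_{ip}=-a'u_p$, where $a'=\sqrt{(\gamma_{\max}^2-a^2)/(n-1)}\le a$. These gradients have the prescribed parameters. With $z=u_1+\dots+u_s$, take $y_1=bz$, and $y_i=0$ for $i\ge2$.

Every minimizer has $\beta_{ij}=0$ for $i\ge2$, since otherwise erasing these entries lowers $J$. Suppose that some minimizer is supported in $S$. The objective is symmetric and strictly convex in $\beta_{11},\dots,\beta_{1s}$, so these entries have a common value $c$. Since $\|z\|^2=s\delta$, this value minimizes
$$
\tfrac12b^2s\delta(1-c)^2+\Lambda s|c| .
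$$
Thus $1-c=\Lambda/(b^2\delta)$. The residual at the first point is $r=\Lambda z/(b\delta)$, and $r^Tx_{1p}=\Lambda\rho$. Raising $\beta_{1p}$ from $0$ to a small $t>0$ changes $J$ by $\Lambda(1-\rho)t+\frac12a^2t^2<0$, a contradiction. $\square$

Now suppose that $sa>\kappa_S\gamma_{\max}$, which forces $s\ge2$. Choose $\mu=1/s$, so that $\delta=\mu$, and choose $b$ strictly between $\kappa_S\gamma_{\max}$ and $sa$. Then (1) holds strictly while $\rho>1$, and Proposition 5 gives a counterexample with $d=s$.

Consequently, for any $n\ge2$ and any feasible values of $s$, $a$, $\kappa_S$ and $\gamma_{\max}$, with ties understood as in Section 1, **the printed theorem holds for all instances with these values if and only if $sa\le\kappa_S\gamma_{\max}$.** This is the range covered by Corollary 3(i).

## 5. Conclusion

Support recovery for ManifoldLasso follows from one orthogonal decomposition, the triangle inequality and Cauchy–Schwarz. The argument gives the original guarantee on its full range of validity, and elsewhere replaces it with a condition whose incoherence constant cannot be improved. Because it compares objective values at arbitrary coefficients, it also applies to non-unique and approximate minimizers.
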